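\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\co}{\mathrm{co\,}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}

\title[Randomised versions of De Pierro's conjecture]{Two randomised versions of De Pierro's conjecture are false and undecidable for semialgebraic data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
De Pierro conjectured that under-relaxed cyclic projections single out a least squares solution as the relaxation parameter $\eps$ tends to zero. The counterexample of Cominetti, Roshchina and Williamson uses a set with infinitely many facets, and no semialgebraic example with unique bounded cycles can exist. We show that semialgebraic sets offer no such protection once a coin decides whether each sweep runs forwards or backwards. For four affine subspaces and one compact convex semialgebraic set in $\R^5$, the long-run position oscillates between the ends of the least squares segment as $\eps\downarrow0$. In a larger fixed dimension it can be made to follow the output of any Turing machine. The existence of the limit is therefore undecidable, and the limit can be uncomputable when it exists. The same holds for the gradient method with random reshuffling on sums of convex semialgebraic functions with Lipschitz gradients. In all our examples the limit exists if the order of the first sweep is kept forever.
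\end{abstract}

\maketitle

\section{Introduction}

When closed convex sets $C_0,\dots,C_m$ in a Euclidean space have no common point, one usually settles for a point of the least squares set
\[
S=\argmin F,\qquad F=f_0+\dots+f_m,\qquad f_i=\tfrac12 d(\cdot,C_i)^2 .
\]
Since $\nabla f_i(u)=u-\Pi_{C_i}(u)$, where $\Pi_{C_i}$ is the projection, the $\eps$-under-relaxed projection onto $C_i$ is the gradient step
\begin{equation}\label{eq:step}
u\mapsto u-\eps\nabla f_i(u).
\end{equation}
A \emph{sweep} performs each of these $m+1$ steps once. The method makes sense for any convex functions $f_i$ with Lipschitz gradients, and is then called the incremental gradient method.

If all sweeps use the same order and one of the sets is bounded, the iterates approach a limit cycle. For three or more sets the unrelaxed cycles have no variational characterisation \cite{BCC1}. De Pierro \cite{DP} expected strong under-relaxation to repair this. For $S\neq\emptyset$ his conjecture includes the following assertions, for every starting point.
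\begin{itemize}
\item[(I)] The limit cycles converge to a point of $S$ as $\eps\downarrow0$.
\item[(II)] If the $k$-th sweep uses the parameter $\lambda_k$, where $(\lambda_k)$ is non-increasing, $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$, then the iterates converge to a point of $S$.
\end{itemize}

Assertion (I) is true for affine subspaces \cite{CEG} (see \cite{BE} for regular families in Hilbert space), and under a stability condition on the cycles \cite{BCC2}. Assertion (II) is true for square summable parameters \cite{Ber}. Cominetti, Roshchina and Williamson \cite{CRW} refuted both in general. They built a compact convex set in $\R^3$ whose boundary carries an infinite zig-zag, along which the unique cycle travels as $\eps\downarrow 0$.

Examples of this kind are usually excluded by assuming that the data are \emph{semialgebraic}, that is, described by finitely many polynomial inequalities (see \cite{BP} for other pathologies of convex algorithms). Indeed, for semialgebraic data a unique cycle is a semialgebraic function of $\eps$, so it has a limit if it is bounded.

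In practice, however, the order is often randomised. We consider two rules, in which the orders of different sweeps are independent.
\begin{itemize}
\item \emph{Random reversal}: the order is $0,1,\dots,m$ (forward) or $m,\dots,1,0$ (backward), each with probability $\frac12$.
\item \emph{Random reshuffling}: the order is a uniformly distributed permutation (see \cite{MKR}).
\end{itemize}
We call an order \emph{admissible} if the rule can produce it. Let $u_k^\eps$ be the iterate after $k$ steps. We say that the method \emph{selects} $\bar u$ if $\limsup_k\|u^\eps_k-\bar u\|$ tends to $0$ in probability as $\eps\downarrow0$. The randomised version of (I) asserts that some point of $S$ is selected. Our first result disproves it for semialgebraic sets. We write $u=(p,z)$ with $z\in\R$, and call $z$ the \emph{height}.

\begin{theorem}\label{thm:five}
There are a compact convex semialgebraic set $C_0$ and affine subspaces $C_1,\dots,C_4$ in $\R^5$, with $S=\{p^*\}\times[-1,1]$, having the following property. For $\eps=1-2^{-1/n}$ with $n\ge2$, and for every starting point, the height of the under-relaxed projections with random reversal converges almost surely to $(-1)^n$. If instead every sweep is forward, or every sweep is backward, then {\rm(I)} and {\rm(II)} hold.
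\end{theorem}

Our main result shows that finitely many polynomial inequalities can produce in this way any computable zig-zag. Given a Turing machine $M$, let $a_j$ be the last rational number in $[-1,1]$ that $M$ prints during its first $j$ steps, or $0$ if there is none. Let $\gamma_M:[0,\infty)\to[-1,1]$ be the piecewise affine function that interpolates the values $\gamma_M(j)=a_j$. We write $\log^{(r)}$ and $\exp^{(r)}$ for $r$-fold iterates.

\begin{theorem}\label{thm:main}
Consider either of the following settings:
\begin{itemize}
\item[(a)] random reversal, with $f_i=\frac12d(\cdot,C_i)^2$ for affine subspaces $C_1,\dots,C_m$;
\item[(b)] random reshuffling, with convex quadratic polynomials $f_1,\dots,f_m$.
\end{itemize}
One can fix the dimension, the functions $f_1,\dots,f_m$ (with rational coefficients), a point $p^*$ and an integer $r$ so that the following holds. An algorithm assigns to each Turing machine $M$ a compact convex semialgebraic set $C_0$, defined over $\Q$, such that for $f_0=\frac12d(\cdot,C_0)^2$:
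\begin{itemize}
\item[(i)] $S=\{p^*\}\times[-1,1]$;
\item[(ii)] for all $\eps$ below a threshold depending on $M$, and for every starting point, almost surely
\[
\limsup_{k\to\infty}\Big\|u_k^\eps-\Big(p^*,\gamma_M\big(\log^{(r)}\tfrac1\eps\big)\Big)\Big\|\le3\eps^{1/3};
\]
\item[(iii)] if one admissible order is used in all sweeps, then {\rm(I)} and {\rm(II)} hold.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
In each of the settings {\rm(a)} and {\rm(b)}, with $C_0$ ranging over compact convex semialgebraic sets defined over $\Q$:
\begin{itemize}
\item[(i)] no algorithm decides from a description of $C_0$ whether the method selects a point;
\item[(ii)] if $\zeta\in[-1,1]$ is the limit of a computable sequence of rationals, then for some $C_0$ the method selects $(p^*,\zeta)$ from every starting point, so the selected point can be uncomputable;
\item[(iii)] for some $C_0$ and some sequence $(\lambda_k)$ as in {\rm(II)}, the randomised iterates diverge almost surely from every starting point.
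\end{itemize}
Statement {\rm(iii)} also holds for the sets of Theorem~\ref{thm:five}.
\end{corollary}

The closest earlier work is \cite{CRW}, from which we take the idea of prescribing heights above extreme points and then forming a convex hull. What is new is that the infinite polygon that carries the zig-zag is generated by the noise and is absent from the data. Kong \cite{Kong} recently gave a semialgebraic example of divergence for a nonsmooth mini-batch method, where the iterates perform a random walk on the solution set. Our mechanism is different: each $f_i$ is differentiable and constant on $S$, and for the fixed parameters considered the height converges almost surely.

Theorem~\ref{thm:main} has relatives in statistical mechanics, where Gibbs measures of finite-range lattice models can diverge at zero temperature \cite{CH} and follow computations \cite{GST}. Undecidability of reachability for controlled linear systems appears in \cite{FOPSW}. Our proofs use classical ideas from the Markov moment problem \cite{KN}, the solution of Hilbert's tenth problem \cite{Mat}, and quantifier elimination over the reals \cite{BCR}.

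The sets of Theorem~\ref{thm:five} are described in \S\ref{sec:example}. In \S\ref{sec:reduction} we reduce the dynamics to a containment problem, and in \S\ref{sec:proof1} we prove Theorem~\ref{thm:five}. In \S\ref{sec:registers} we show how a convex set can read many numbers from the noise. Theorem~\ref{thm:main} and Corollary~\ref{cor} are proved in \S\ref{sec:proof2}. Throughout, $q=1-\eps$.

\section{The counterexample}\label{sec:example}

In $\R^5$, with coordinates $(\sigma_1,\sigma_2,x,y,z)$, let
\begin{align*}
C_1&=\{\sigma_1=0,\ \sigma_2=0,\ y=0\}, &
C_2&=\{\sigma_1=1,\ \sigma_2=1,\ x=1,\ y=1\},\\
C_3&=\{\sigma_1=0,\ \sigma_2=1,\ x=-1,\ y=-1\}, &
C_4&=\{\sigma_2=0,\ y=0\}.
\end{align*}
These subspaces pull $\sigma_1$ successively towards $0,1,0$ and $\sigma_2$ towards $0,1,1,0$. Both lists are palindromes, so the two sweep directions have the same fixed point in these coordinates, namely
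\[
\sigma(\eps)=\Big(\frac{q}{1+q+q^2},\ \frac{q}{1+q^2}\Big).
\]
The map $\sigma$ is injective on $[0,\frac13]$, and its values lie on the graph of the strictly concave function $\sigma_1=\sigma_2/(1+\sigma_2)$. Hence, for convex combinations with positive weights,
\begin{equation}\label{eq:sigma}
\sigma(\eps)=\sum_i t_i\,\sigma(\eps_i)\quad\Longrightarrow\quad \eps_i=\eps\ \text{ for all } i.
\end{equation}

Let $L=\{(X,Y):0\le X\le1,\ X^2\le Y\le1\}$ and $\Theta=[0,\frac13]\times L$. For $\theta=(\eps,X,Y)\in\Theta$ put
\[
P(\theta)=\Big(\sigma(\eps),\ \frac{\eps(2X-1)}{1+q},\ \frac{q\eps(2Y-1)}{(1+q)(1+q^2)}\Big)\in\R^4,
\]
and let $G(\theta)$ be the set of $z\in[-1,1]$ that satisfy both implications
\begin{equation}\label{eq:rules}
Y-X+\tfrac14<\eps^4\ \Rightarrow\ z=1,\qquad\quad Y-qX+\tfrac{q^2}4<\eps^4\ \Rightarrow\ z=-1 .
\end{equation}
The remaining set is
\begin{equation}\label{eq:C0}
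C_0=\co\{(P(\theta),z):\theta\in\Theta,\ z\in G(\theta)\}.
\end{equation}
Here $\eps$ is a dummy variable, so $C_0$ does not depend on the parameter with which the method is run.

\section{Reduction to a containment problem}\label{sec:reduction}

In this section $f_1,\dots,f_m$ are convex quadratic polynomials of $p$ alone. Their Hessians satisfy $H_i\preceq 2I$, and their sum is strongly convex in $p$, with minimiser $p^*$. We take $f_0=\frac12d(\cdot,C_0)^2$ with $C_0$ compact and convex, $0<\eps\le\frac13$, and either of the two rules. All the steps \eqref{eq:step} are then nonexpansive.

The \emph{free process} is the process in $p$ obtained by replacing step $0$ with the identity. Each matrix $I-\eps H_i$ shortens every vector outside $\ker H_i$ and fixes the others, and these kernels intersect trivially. Thus every free sweep is an affine strict contraction. Consequently a sequence of orders that extends infinitely into the past determines the free state at every moment. A free sweep moves $p^*$ by $O(\eps^2)$ and has linear part $I-\eps\sum_i H_i+O(\eps^2)$, so all these states lie within $O(\eps)$ of $p^*$.

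Let $A_\eps$ be the set of free states that occur, for such sequences of admissible orders, at the moments when step $0$ is due. Define
\[
Z_\eps=\{z\in\R: A_\eps\times\{z\}\subseteq C_0\}.
\]

\begin{proposition}\label{prop:dyn}
Suppose that $Z_\eps\ne\emptyset$, and write $u^\eps_k=(p_k,z_k)$. For every starting point, almost surely $z_k$ converges to a point of $Z_\eps$. Moreover $\limsup_k\|p_k-p^*\|=O(\eps)$, uniformly in the starting point.
\end{proposition}

\begin{proof}
Complete the random orders with an arbitrary admissible past, and let $\bar p_k$ be the corresponding free states. Fix $z^*\in Z_\eps$. Step $0$ never moves $\bar u_k=(\bar p_k,z^*)$, so $(\bar u_k)$ is an orbit of the full method. Hence $\|u_k^\eps-\bar u_k\|^2$ is non-increasing. At step $0$ it decreases by at least $\eps\, d(u_k^\eps,C_0)^2$, because $\bar u_k\in C_0$. Therefore $d(u_k^\eps,C_0)\to0$ along the moments when step $0$ is due, and the displacements caused by this step tend to $0$.

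Since free sweeps are uniform contractions, it follows that $p_k-\bar p_k\to0$, which gives the last assertion. It also follows that $|z_k-z^*|$ converges. As $z_{k+1}-z_k\to0$, the sequence $z_k$ has a limit $z_\infty$.

Almost surely every finite list of admissible orders occurs infinitely often. By contraction, every point of $A_\eps$ is then a cluster point of $\bar p_k$ along the moments when step $0$ is due. Thus $A_\eps\times\{z_\infty\}\subseteq C_0$.
\end{proof}

A \emph{parametrisation} consists of the following data:
\begin{itemize}
\item a compact semialgebraic set $\Theta$ whose first coordinate, written $\eps$, ranges over an interval $[0,\eps_0]$ with $\eps_0>0$;
\item a continuous semialgebraic map $P$ on $\Theta$ that equals $p^*$ where $\eps=0$;
\item for each $\eps\in(0,\eps_0]$, a set $\Theta_\eps$ of points of $\Theta$ with first coordinate $\eps$ such that $P(\Theta_\eps)=A_\eps$.
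\end{itemize}
The sets $\Theta_\eps$ need not be semialgebraic. We call $\theta\in\Theta$ \emph{rigid} if every convex combination $P(\theta)=\sum_i t_iP(\theta_i)$ with $t_i>0$ and $\theta_i\in\Theta$ has $\theta_i=\theta$ for all $i$.

\begin{proposition}\label{prop:hull}
Given a parametrisation, let $\theta\mapsto G(\theta)\subseteq[-1,1]$ have convex (possibly empty) values and a closed semialgebraic graph, with $G(\theta)=[-1,1]$ where $\eps=0$. Then the set $C_0$ in \eqref{eq:C0} is compact, convex and semialgebraic, $S=\{p^*\}\times[-1,1]$, and
\[
\bigcap_{\theta\in\Theta_\eps}G(\theta)\ \subseteq\ Z_\eps\ \subseteq\ G(\bar\theta)\qquad\text{for every rigid }\bar\theta\in\Theta_\eps .
\]
\end{proposition}

\begin{proof}
The convex hull of a compact semialgebraic set is compact and semialgebraic, by Carath\'eodory's theorem and quantifier elimination. The minimisers of $f_1+\dots+f_m$ form the line $\{p^*\}\times\R$. This line meets $C_0$ in $\{p^*\}\times[-1,1]$, which is therefore $S$. The first inclusion is immediate. For the second, let $z\in Z_\eps$. Then $(P(\bar\theta),z)=\sum_it_i(P(\theta_i),z_i)$ with $t_i>0$ and $z_i\in G(\theta_i)$. Rigidity gives $\theta_i=\bar\theta$, and so $z\in G(\bar\theta)$ by convexity.
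\end{proof}

\begin{proposition}\label{prop:fixed}
In the setting of Proposition~\ref{prop:hull}, fix an admissible order. Suppose that, for all small $\eps$, the point of $A_\eps$ obtained by repeating this order is $P(\theta)$ for some $\theta$ with $G(\theta)=[-1,1]$. Then {\rm(I)} and {\rm(II)} hold for this order.
\end{proposition}

\begin{proof}
Let $c(\eps)$ be the fixed point of the free sweep. It is a rational function of $\eps$ that tends to $p^*$, so it is Lipschitz near $0$. By assumption, for small $\eps$ the full sweep fixes $(c(\eps),z)$ for all $z\in[-1,1]$.

The maps $\mathrm{Id}-\nabla f_i$ are nonexpansive. For such maps, \cite[Theorem~3.4]{BCC2} gives (I) provided that every point of $S\neq\emptyset$ is a limit of fixed points of the sweep as $\eps\downarrow0$, and that the gradient flow of $F$ converges in norm. We have just checked the first condition. The second always holds for a convex function with minimisers in finite dimensions.

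For (II), let $v_k$ be the iterate at the start of the $k$-th sweep. For $z\in[-1,1]$ and large $k$,
\[
\|v_{k+1}-(c(\lambda_{k+1}),z)\|\le\|v_k-(c(\lambda_k),z)\|+O(\lambda_k-\lambda_{k+1}).
\]
Hence $\|v_k-u\|$ converges for every $u\in S$, and $(v_k)$ is bounded. Moreover $F(v_{k+1})\le F(v_k)-\lambda_k\|\nabla F(v_k)\|^2+O(\lambda_k^2)$, which forces $\liminf_k\|\nabla F(v_k)\|=0$. So $(v_k)$ has a cluster point in $S$, and converges to it. The intermediate iterates are within $O(\lambda_k)$ of $v_k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:five}}\label{sec:proof1}

The free states can be described by moments. For $0<\rho<1$, a word $b=(b_0,b_1,\dots)$ of zeros and ones, and a measurable set $E\subseteq(0,1]$, put
\[
\Lambda_\rho=\{1,\rho,\rho^2,\dots\},\qquad E_\rho(b)=\bigcup_{b_k=1}(\rho^{k+1},\rho^k],\qquad \mu_h(E)=\int_Eht^{h-1}\,dt .
\]
Suppose that a sweep of type $i\in\{0,1\}$ acts on a coordinate by $w\mapsto\rho^hw+(1-\rho^h)w_i$. Let $b$ list the types of the past sweeps, starting from the most recent. Then the present value of the coordinate is
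\begin{equation}\label{eq:state}
w_0+(w_1-w_0)\sum_k b_k(1-\rho^h)\rho^{hk}=w_0+(w_1-w_0)\,\mu_h(E_\rho(b)).
\end{equation}
We shall also use the following identity, where $s\in(0,1)$ and $\triangle$ is the symmetric difference:
\begin{equation}\label{eq:gap}
\mu_2(E)-2s\mu_1(E)+s^2=\int_{E\triangle(0,s]}2|t-s|\,dt .
\end{equation}

Consider the sets of \S\ref{sec:example}, and give type $1$ to backward sweeps. A free sweep acts by $x\mapsto q^2x\pm\eps^2$ and $y\mapsto q^4y\pm q\eps^2$, with the plus signs for type $1$. Step $0$ is due only at the beginning or the end of a sweep. Taking $\rho=q^2$ in \eqref{eq:state}, we obtain a parametrisation with $p^*=(\frac13,\frac12,0,0)$ and
\[
\Theta_\eps=\big\{\big(\eps,\mu_1(E),\mu_2(E)\big):E=E_\rho(b)\text{ for some word }b\big\}.
\]
The map $G$ satisfies the assumptions of Proposition~\ref{prop:hull}. For $\eps>0$ the points $(\eps,s,s^2)$ are rigid. This follows from \eqref{eq:sigma}, because $P(\eps,\cdot)$ is affine and injective and $(s,s^2)$ is an extreme point of $L$.

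Now let $q^n=\frac12$ with $n\ge2$, so that $\eps<\frac13$. The premises in \eqref{eq:rules} read $Y-2sX+s^2<\eps^4$, with $s=q^n$ and $s=q^{n+1}$ respectively.

The value of $s$ with even exponent belongs to $\Lambda_\rho$. Then $(0,s]$ has the form $E_\rho(b)$, so the rigid point $(\eps,s,s^2)$ lies in $\Theta_\eps$. It satisfies the corresponding premise.

The value of $s$ with odd exponent is at distance $s\eps\ge\eps/3\ge\eps^2$ from $\Lambda_\rho$. Every set $E_\rho(b)$ thus contains or misses the whole interval $(s-\eps^2,s+\eps^2)$. The integral in \eqref{eq:gap} is then at least $\eps^4$, so the corresponding premise fails throughout $\Theta_\eps$.

Proposition~\ref{prop:hull} gives $Z_\eps=\{(-1)^n\}$, and Proposition~\ref{prop:dyn} shows that the height converges almost surely to $(-1)^n$. Finally, constant words give $(X,Y)=(0,0)$ or $(1,1)$, where both premises fail for every $\eps\le\frac13$. Hence Proposition~\ref{prop:fixed} applies to both orders. \qed

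\section{Reading numbers from the noise}\label{sec:registers}

The previous example detects one power of $\rho$. We now want to detect several at once, together with their $\kappa$-th powers for an exponent $\kappa$ slightly above an integer. Ratios of powers of $\rho$ will provide integers, and the $\kappa$-th powers will provide logarithms.

A \emph{register of length $d$} consists of functions $f_1,\dots,f_m$ as in \S\ref{sec:reduction}, a parametrisation, and a relatively open semialgebraic set $D\subseteq\Theta\times\R^d\times\R^d$ on which $\eps>0$. The functions $f_i$ and $\Theta,P,D$ are required to be defined over $\Q$. We say that $\theta$ \emph{displays} $(s,s')$ if $(\theta,s,s')\in D$. We further require functions
\begin{equation}\label{eq:exp}
\rho=1-\alpha\eps+O(\eps^2),\qquad \kappa=\kappa_0+\alpha\eps^a+O(\eps^{a+1}),
\end{equation}
with $(\alpha,\kappa_0,a)$ equal to $(\frac45,4,2)$ or $(1,2,1)$, such that for all small $\eps$:
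\begin{itemize}
\item[(R1)] if $\theta\in\Theta_\eps$ displays $(s,s')$, then $s_i\in(0,1)$, $d(s_i,\Lambda_\rho)\le\eps^7$ and $|s_i'-s_i^\kappa|\le\eps^7$ for all $i$;
\item[(R2)] if $\frac\eps2\le s_1<\dots<s_d<\frac12$ belong to $\Lambda_\rho$, then some rigid $\theta\in\Theta_\eps$ displays $(s,s^\kappa)$, where $s^\kappa=(s_1^\kappa,\dots,s_d^\kappa)$;
\item[(R3)] the point of $A_\eps$ obtained by repeating any one admissible order is $P(\theta)$ for some $\theta$ that displays nothing.
\end{itemize}

We write $|E|$ for Lebesgue measure, and use the following observation several times. Suppose that $E$ contains or misses the whole interval $(s-\eps^7,s+\eps^7)$, while $\tilde E$ contains exactly half of it. Then
\begin{equation}\label{eq:half}
|E\triangle\tilde E|\ge\eps^7 .
\end{equation}
Note also that $E_{\rho^\kappa}(b)$ is the image of $E_\rho(b)$ under the $\kappa$-Lipschitz bijection $t\mapsto t^\kappa$ of $(0,1]$.

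\begin{proposition}\label{prop:rega}
In setting {\rm(a)} there is a register of every length $d$.
\end{proposition}

\begin{proof}
\emph{The subspaces.} We split $p$ into blocks and give a list of affine subspaces in each block. Each subspace is extended to the whole space by leaving the other coordinates unconstrained, and the lists are concatenated. Reversing a sweep then reverses each list.

The first two blocks are one-dimensional, with the lists of points $0,1,0$ and $0,1,1,0$. Between sweeps their free state is $\sigma(\eps)$.

The remaining blocks are planes, indexed by $h=1,\dots,d+1$. Let $J_1,J_2$ be the lines through the origin with unit normals $v=(1,0)$ and $(\frac35,\frac45)$. The list for block $h$ consists of $h$ copies of $J_1,J_2,J_2,J_1$, except that its very first entry is replaced by $J_1+v$.

\emph{The free states.} Let $T_i$ be the under-relaxed projection onto $J_i$, and let $W=T_1T_2^2T_1$. This matrix is symmetric, with determinant $q^4$ and trace $2q^2+\frac9{25}(1-q^2)^2$. Write $q=e^{-\tau}$ and define $\psi$ by $\sinh\psi=\frac35\sinh\tau$. The eigenvalues of $W$ are then
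\[
\rho=e^{-2(\tau-\psi)}\quad\text{and}\quad\rho^\kappa=e^{-2(\tau+\psi)},\qquad\text{where }\kappa=\frac{\tau+\psi}{\tau-\psi}.
\]
Since $\psi=\frac35\tau+\frac8{125}\tau^3+O(\tau^5)$, we get \eqref{eq:exp} with $(\alpha,\kappa_0,a)=(\frac45,4,2)$.

On block $h$ the forward sweep is $w\mapsto W^hw+\frac\eps qW^hv$, and the backward sweep is $w\mapsto W^hw+\eps v$. Their fixed points $w_{h,0}$ and $w_{h,1}$ satisfy
\[
(I-W^h)(w_{h,1}-w_{h,0})=\eps\,(I-q^{-1}W^h)\,v .
\]
The vector $v$ is an eigenvector of $T_1$ but not of $T_2^2$, so it is not an eigenvector of $W$. Since $\frac45h\ne1$ and $\frac{16}5h\neq1$, there is a rational $\eps_0\in(0,\frac13]$ such that $q$ is not an eigenvalue of any of these $W^h$ when $0<\eps\le\eps_0$. For such $\eps$, the components $\delta_h,\delta_h'$ of $w_{h,1}-w_{h,0}$ in the eigenspaces of $\rho$ and $\rho^\kappa$ are both nonzero. By \eqref{eq:state}, the free state of block $h$ between sweeps is
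\begin{equation}\label{eq:block}
w_{h,0}+\mu_h(E_\rho(b))\,\delta_h+\mu_h(E_{\rho^\kappa}(b))\,\delta_h' .
\end{equation}

\emph{The parametrisation.} Put $\mu=(\mu_1,\dots,\mu_{d+1})$. Let $K$ be the convex hull of the vectors $\mu(E)$, where $E$ is a union of at most $d+1$ subintervals of $(0,1]$. The set $K$ is compact and semialgebraic. A linear functional of $\mu(E)$ has the form $\int_E\pi$ for a polynomial $\pi$ of degree at most $d$, and it is maximised by $E=\{\pi>0\}$. By separation, $K$ contains $\mu(E)$ for every measurable $E$.

Let $\Theta=[0,\eps_0]\times K\times K$. Define $P(\eps,X,X')$ to consist of $\sigma(\eps)$ and the vectors \eqref{eq:block}, with the two moments replaced by $X_h$ and $X'_h$. As $\eps\downarrow 0$ both fixed points tend to the corresponding block of $p^*$, so $P$ extends continuously by $p^*$. Let $\Theta_\eps$ consist of the points $(\eps,\mu(E_\rho(b)),\mu(E_{\rho^\kappa}(b)))$.

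For $0<s_1<\dots<s_d<1$, let $E[s]=(0,s_1]\cup(s_2,s_3]\cup\cdots$ be the set of $t\in(0,1]$ that exceed an even number of the $s_i$. The polynomial $\pi_s(t)=\prod_i(s_i-t)$ is nonnegative on $E[s]$ and nonpositive on its complement. Its coefficients have absolute sum at most $2^d$. Hence
\begin{equation}\label{eq:markov}
\int_{E\triangle E[s]}|\pi_s|=\int_{E[s]}\pi_s-\int_E\pi_s\le2^d\,\|\mu(E)-\mu(E[s])\| .
\end{equation}
The equality shows that $\mu(E[s])$ is an exposed point of $K$.

Call $s$ \emph{separated} if $s_1$ and all the differences $s_{i+1}-s_i$ exceed $\eps^6$, and $s_d<\frac12$. We declare that $(\eps,X,X')$ displays $(s,s')$ if both vectors are separated and
\[
\|X-\mu(E[s])\|<\eps^{8(d+1)},\qquad \|X'-\mu(E[s'])\|<\eps^{8(d+1)} .
\]

\emph{Verification.} Suppose that the point of $\Theta_\eps$ given by $b$ displays $(s,s')$. Outside a set of measure at most $2d\eps^8$ we have $|\pi_s|\ge\eps^{8d}$, and likewise for $s'$. So \eqref{eq:markov} yields
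\begin{equation}\label{eq:close}
|E_\rho(b)\triangle E[s]|=O(\eps^8),\qquad |E_{\rho^\kappa}(b)\triangle E[s']|=O(\eps^8).
\end{equation}
By \eqref{eq:half}, each $s_i$ is within $\eps^7$ of $\Lambda_\rho$. Applying $t\mapsto t^\kappa$ to the first estimate and comparing with the second, we get $|E[s^\kappa]\triangle E[s']|=O(\eps^8)$. By \eqref{eq:half} again, each $s'_i$ is within $\eps^7$ of some $s_{j(i)}^\kappa$. Since $s'$ is separated, $j(i)$ is strictly increasing, so $j(i)=i$. This proves (R1).

Constant words give $E_\rho(b)=\emptyset$ or $(0,1]$. This is incompatible with \eqref{eq:close} for separated $s$, which proves (R3).

Finally let $s$ be as in (R2). The first entries and the gaps of $s$ and $s^\kappa$ are at least a constant times $\eps^5$, so both vectors are separated. There is a word with $E_\rho(b)=E[s]$, and then $E_{\rho^\kappa}(b)=E[s^\kappa]$. The corresponding $\theta\in\Theta_\eps$ displays $(s,s^\kappa)$. It is rigid by \eqref{eq:sigma}, because $P(\eps,\cdot)$ is affine and injective and both moment vectors are extreme in $K$.
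\end{proof}

Under reshuffling palindromes are of no use, and step $0$ can occur in the middle of a sweep. A different construction is needed.

\begin{proposition}\label{prop:regb}
In setting {\rm(b)} there is a register of every length $d$.
\end{proposition}

\begin{proof}
\emph{The functions.} We use $d+2$ pairs of functions $(f,\tilde f)$, where different pairs depend on disjoint groups of coordinates. Each function is a sum of one-variable terms. There are two kinds of coordinates, each with a weight $h\in(0,2]$:
\begin{itemize}
\item an $x$-coordinate contributes $\frac h2(x-1)^2$ to $f$ and $hx$ to $\tilde f$;
\item a $y$-coordinate contributes $\frac h2(y-1)^2$ to $f$ and $\frac h2(y+1)^2$ to $\tilde f$.
\end{itemize}
The assumptions of \S\ref{sec:reduction} hold with $p^*=0$.

Put $\eta=h\eps$ and $\omega=1-\eta$. For a given pair, say that a sweep has type $1$ if $\tilde f$ precedes $f$, and type $0$ otherwise. A free sweep of type $i$ acts by $x\mapsto\omega x+i\eta^2$ and $y\mapsto\omega^2y+(2i-1)\eta^2$. Write
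\begin{equation}\label{eq:norm}
x=\eta\,\xi,\qquad y=\frac{\eta\,(2\upsilon-1)}{2-\eta},
\end{equation}
and let $X=\mu_1(E_\omega(b))$ and $Y=\mu_2(E_\omega(b))$, where $b$ lists the types of the sweeps that the pair has completed. By \eqref{eq:state} and one further step, when step $0$ is due we have
\begin{equation}\label{eq:phases}
(\xi,\upsilon)=
\begin{cases}
(X,Y)&\text{in phase 0: neither or both functions have acted},\\
(1+\omega X,\ 1+\omega Y)&\text{in phase 1: only $f$ has acted},\\
(X-1,\ \omega Y-\omega)&\text{in phase 2: only $\tilde f$ has acted}.
\end{cases}
\end{equation}
All permutations are admissible, so the words and phases of different pairs can be prescribed independently.

The first pair has one $y$-coordinate of weight $1$. By \eqref{eq:phases},
\begin{equation}\label{eq:sig1}
|y|\le\varphi(\eps):=\frac{\eps(3-2\eps)}{2-\eps},
\end{equation}
and $y=\varphi(\eps)$ in phase 1 with $Y=1$.

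The second pair has two $x$-coordinates $x,\hat x$ of weight $\frac18$, where for $\hat x$ the roles of $f$ and $\tilde f$ are exchanged. The exchange replaces $X$ by $1-X$ and swaps phases 1 and 2. In the three phases, $(x+\hat x)/\eta$ equals $1$, $1-\eta X$ and $1-\eta(1-X)$. Hence
\begin{equation}\label{eq:sig2}
x+\hat x\ge\chi(\eps):=\frac\eps8-\frac{\eps^2}{64},\qquad \hat x\ge-\frac\eps8,\qquad x,\hat x\le\frac\eps4 .
\end{equation}
In phase 1 with $X=1$ the first two inequalities are equalities, so the state is a vertex of this polygon.

Each of the other $d$ pairs has four coordinates: an $x$- and a $y$-coordinate of weight $1$, and an $x$- and a $y$-coordinate of weight $2$. For the $i$-th of these pairs, we denote the moments by $(X_i,Y_i)$ for weight $1$ and by $(X_i',Y_i')$ for weight $2$. Both lie in the set $L$ of \S\ref{sec:example}, by \eqref{eq:gap}. We take $\rho=1-\eps$ and $\rho^\kappa=1-2\eps$, which gives \eqref{eq:exp} with $(\alpha,\kappa_0,a)=(1,2,1)$.

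\emph{The parametrisation.} A point of $\Theta$ consists of $\eps\in[0,\frac13]$, numbers $y,x,\hat x$ satisfying \eqref{eq:sig1} and \eqref{eq:sig2}, and, for each $i\le d$, a phase and two points $(X_i,Y_i),(X_i',Y_i')\in L$. The map $P$ keeps $y,x,\hat x$ and computes the other coordinates from \eqref{eq:norm} and \eqref{eq:phases}. The set $\Theta_\eps$ consists of the points that come from words and phases. We declare that $\theta$ displays $(s,s')$ if, for all $i$,
\[
\eps^6<s_i<\tfrac12,\qquad Y_i-2s_iX_i+s_i^2<\eps^{16},\qquad |s_i'-X_i'|<\eps^8 .
\]

\emph{Verification.} The integral in \eqref{eq:gap} is at least $\frac12|E\triangle(0,s]|^2$. So if $\theta\in\Theta_\eps$ displays $(s,s')$, the word $b$ of the $i$-th pair satisfies $|E_\rho(b)\triangle(0,s_i]|\le\sqrt2\,\eps^8$. This excludes constant words, and proves (R3). It gives $d(s_i,\Lambda_\rho)\le\eps^7$ by \eqref{eq:half}. It also gives $X_i'=|E_{\rho^\kappa}(b)|=s_i^\kappa+O(\eps^8)$. This proves (R1).

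Let $s$ be as in (R2). Choose $\theta\in\Theta_\eps$ with $y=\varphi(\eps)$, with $(x,\hat x)$ at the vertex found above, and with the $i$-th remaining pair in phase 2 and $E_\rho(b)=(0,s_i]$. Then $\theta$ displays $(s,s^\kappa)$. To show that it is rigid, let $P(\theta)=\sum_jt_jP(\theta_j)$ be a convex combination with $t_j>0$, and let $\eps_j$ be the first coordinate of $\theta_j$.

On $[0,\frac13]$ the derivatives $\varphi'$ and $\chi'$ are positive, and
\[
\varphi''/\varphi'\le-\tfrac13<-\tfrac3{11}\le\chi''/\chi' .
\]
Thus $\varphi'/\chi'$ is strictly decreasing. For $\beta=\varphi'(\eps)/\chi'(\eps)>0$, the function $\varphi-\beta\chi$ therefore has its unique maximum at $\eps$. The linear functional $y-\beta(x+\hat x)$ equals $(\varphi-\beta\chi)(\eps)$ at $P(\theta)$, and is at most $(\varphi-\beta\chi)(\eps_j)$ at $P(\theta_j)$. Hence $\eps_j=\eps$ for all $j$. By extremality, every $\theta_j$ has the same $y,x,\hat x$ as $\theta$.

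Now fix one of the remaining pairs and one of the two weights. Let $c<\frac12$ be the corresponding number $s_i$ or $s_i^\kappa$, and consider the functional $\upsilon-2\omega c\,\xi$ for $(X,Y)\in L$. In phase 2 it equals
\[
\omega\,(Y-2cX+c^2)-\omega(1-c)^2,
\]
which is at least $-\omega(1-c)^2$, with equality only at $(X,Y)=(c,c^2)$. In phases 0 and 1 it equals $Y-2\omega cX$ and $1-2\omega c+\omega(Y-2\omega cX)$. Both are at least $-\omega c^2>-\omega(1-c)^2$. The minimum is attained at $\theta$, so every $\theta_j$ has the same phase and moments as $\theta$. Thus $\theta_j=\theta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof2}

We need the Davis--Putnam--Robinson--Matiyasevich theorem with elementary bounds \cite{AM,GD}. It states the following. If a relation on positive integers is decidable in time bounded by a fixed tower of exponentials, then it is the projection of the set of positive integer zeros of a polynomial with integer coefficients. Moreover, whenever the relation holds, the extra variables can be chosen below a fixed tower of exponentials of the arguments.

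Identify machines with their codes, and apply this to the relation between $M,n_1,n_2,n_3,n_4$ given by
\begin{equation}\label{eq:rel}
a_{n_1}=\frac{n_2}{n_4}-2,\qquad a_{n_1+1}=\frac{n_3}{n_4}-2 .
\end{equation}
A machine prints at most $j$ symbols in $j$ steps. We therefore obtain a polynomial $Q(M;n_1,\dots,n_l)$ and an integer $r\ge3$, both independent of $M$, such that:
\begin{itemize}
\item[(Q1)] every positive integer zero of $Q(M;\cdot)$ satisfies \eqref{eq:rel};
\item[(Q2)] for each $M$ and all large $j$, there is such a zero with $n_1=j$ and all entries at most $\exp^{(r-2)}(j)$.
\end{itemize}
Fix a register of length $d=r+l+1$, given by Proposition~\ref{prop:rega} or Proposition~\ref{prop:regb}. This fixes the dimension, $f_1,\dots,f_m$ and $p^*$.

\emph{The set $C_0$.} For $\eps>0$, $s\in(0,1)^d$ and $s'\in\R^d$, define $\ell_0=1/\eps$ and
\[
\ell_i=\frac{1-s_i'/s_i^{\kappa_0}}{\alpha\eps^a}\quad(1\le i\le r),\qquad
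\nu_i=\frac{1-s_{r+i}/s_{r+i+1}}{\alpha\eps}\quad(1\le i\le l).
\]
Let $U$ be the open semialgebraic set of those $(\eps,s,s')$ that satisfy
\begin{itemize}
\item[(U1)] $|s_i\ell_{i-1}-1|<2\eps$ for $1\le i\le r$;
\item[(U2)] $s_i>\frac14$ for $i>r$, and $\frac12<\nu_i<\ell_1$ for $1\le i\le l$;
\item[(U3)] $|Q(M;\nu)|<\frac12$ and $-\sqrt\eps<\ell_r-\nu_1<1+\sqrt\eps$.
\end{itemize}
On $U$ define the continuous function
\[
g=\frac{\nu_2}{\nu_4}-2+(\ell_r-\nu_1)\,\frac{\nu_3-\nu_2}{\nu_4}.
\]
Let $G(\theta)$ be the set of $z\in[-1,1]$ such that $|z-g(\eps,s,s')|\le\eps^{1/3}$ whenever $\theta$ displays $(s,s')$ and $(\eps,s,s')\in U$.

The values of $G$ are convex, and equal $[-1,1]$ where $\eps=0$. Its graph is semialgebraic. It is closed, because its complement in $\Theta\times[-1,1]$ is the projection of an open set. Define $C_0$ by \eqref{eq:C0}. This set is given by a first-order formula over $\Q$ in which $M$ is a parameter, so quantifier elimination computes a description of it. Proposition~\ref{prop:hull} gives (i), and (R3) together with Proposition~\ref{prop:fixed} gives (iii).

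It remains to prove (ii). Let $\eps$ be small, and put $t=\log^{(r)}(1/\eps)$ and $\delta=\eps\log^2(1/\eps)$. The constants below may depend on $M$.

\emph{Every constraint is satisfied by $\gamma_M(t)$.} Suppose that $\theta\in\Theta_\eps$ displays $(s,s')$ and that $(\eps,s,s')\in U$. We show by induction that
\begin{equation}\label{eq:logs}
\ell_i=\log^{(i)}(1/\eps)+O(\delta)\qquad(0\le i\le r).
\end{equation}
If this holds for $i-1$, then (U1) gives $s_i\ge\eps/2$ and $\log(1/s_i)=\log\ell_{i-1}+O(\eps)$. By (R1),
\[
s_i'/s_i^{\kappa_0}=\exp\big(-(\kappa-\kappa_0)\log(1/s_i)\big)+O(\eps^{7-\kappa_0}).
\]
Using \eqref{eq:exp} and $7-\kappa_0-a\ge1$, we obtain $\ell_i=\log(1/s_i)+O(\delta)$. This proves \eqref{eq:logs}.

By (R1) and (U2), there are integers $n_i$ with $1-\alpha\eps\nu_i=\rho^{n_i}(1+O(\eps^7))$. Taking logarithms and using $\frac12<\nu_i<\ell_1$, we get
\begin{equation}\label{eq:ints}
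\nu_i=n_i+O(\delta).
\end{equation}
In particular $1\le n_i=O(\log(1/\eps))$. Hence $Q(M;n)-Q(M;\nu)$ is at most a constant times $\eps$ times a power of $\log(1/\eps)$. By (U3), the integer $Q(M;n)$ is zero, so \eqref{eq:rel} holds. It follows that
\[
g=a_{n_1}+(t-n_1)(a_{n_1+1}-a_{n_1})+O(\delta).
\]
By (U3), $t$ is within $2\sqrt\eps$ of $[n_1,n_1+1]$. Since $\gamma_M$ is $2$-Lipschitz, $g=\gamma_M(t)+O(\sqrt\eps)$. Thus, for small $\eps$,
\begin{equation}\label{eq:g}
|g-\gamma_M(t)|\le\eps^{1/3}.
\end{equation}
We conclude that $\gamma_M(t)\in G(\theta)$ for all $\theta\in\Theta_\eps$.

\emph{Some constraint occurs at a rigid point.} We construct $s$ and set $s'=s^\kappa$. For $i=1,\dots,r$ in turn, let $s_i$ be the largest element of $\Lambda_\rho$ not exceeding $1/\ell_{i-1}$. Then (U1) holds because $1-\rho<2\eps$, and the same induction as above gives \eqref{eq:logs}. In particular $\frac\eps2\le s_1<\dots<s_r<\frac14$.

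By (Q2), there is a zero $n$ with $n_1=\lfloor t\rfloor$ and all entries at most $\log\log(1/\eps)$. Let $s_d$ be the largest element of $\Lambda_\rho$ that is less than $\frac12$, and put $s_{r+i}=\rho^{n_i}s_{r+i+1}$ for $i=l,\dots,1$. Then $\frac14<s_{r+1}<\dots<s_d<\frac12$, and \eqref{eq:ints} holds. Conditions (U2) and (U3) follow from \eqref{eq:logs} and \eqref{eq:ints}.

By (R2), some rigid $\bar\theta\in\Theta_\eps$ displays $(s,s')$. By \eqref{eq:g}, every point of $G(\bar\theta)$ is within $2\eps^{1/3}$ of $\gamma_M(t)$.

Proposition~\ref{prop:hull} now gives
\[
\gamma_M(t)\in Z_\eps\subseteq\big[\gamma_M(t)-2\eps^{1/3},\ \gamma_M(t)+2\eps^{1/3}\big],
\]
and (ii) follows from Proposition~\ref{prop:dyn}. \qed

\begin{proof}[Proof of Corollary~\ref{cor}]
By Theorem~\ref{thm:main}, whatever the starting point, the method selects a point if and only if $(a_j)$ converges. The selected point is then $(p^*,\lim_j a_j)$.

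For (i), let $M$ simulate a given machine and print $1$ and $-1$ alternately until that machine halts. A point is selected exactly when it halts.

For (ii), let $M$ print the given sequence, truncated to $[-1,1]$. An uncomputable example is $\zeta=\sum_{e\in H}4^{-e}$, where $H\subseteq\{1,2,\dots\}$ is the halting set.

For (iii), take the sets of Theorem~\ref{thm:five}, or let $M$ print $1$ and $-1$ alternately forever. There are $\eps_j\downarrow0$ such that, with parameter $\eps_j$, the height converges almost surely to a point within $\frac14$ of $(-1)^j$. In stage $j$ we use $\eps_j$ for $N_j\ge1/\eps_j$ sweeps, where $N_j$ is chosen as follows. Once $N_1,\dots,N_{j-1}$ are fixed, all orbits with starting point of norm at most $j$ begin stage $j$ in a fixed bounded set. Take a finite $\frac18$-net of this set. Choose $N_j$ so that, with probability at least $1-2^{-j}$, stage $j$ brings all points of the net to heights within $\frac38$ of $(-1)^j$. By nonexpansiveness, all the orbits considered then end at heights within $\frac12$ of $(-1)^j$. By the Borel--Cantelli lemma, this happens almost surely for all large $j$.
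\end{proof}

\begin{remark}
The constraints that determine the height become active only when a long run of sweeps is close to a prescribed pattern. Our results thus concern the long-run behaviour for each fixed $\eps$, as does (I). We give no bound on the stage lengths in Corollary~\ref{cor}(iii), and make no claim about schedules that decay like a power of $k$.
\end{remark}

\begin{remark}
In setting (b) the steps for $f_1,\dots,f_m$ are gradient steps for quadratics, and in general they are not under-relaxed projections. We do not know whether Theorem~\ref{thm:main} holds for random reshuffling when every step is an under-relaxed projection, or for sampling with replacement. Our constructions need extreme free states that reveal the value of $\eps$, as in \eqref{eq:sigma} or \eqref{eq:sig1}--\eqref{eq:sig2}, and we have not found such states in those two cases.
\end{remark}

\end{document}
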